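# A cusp is enough: Benign overfitting of finite networks with a single activation function in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that interpolate noisy data in fixed dimension are known to reach nearly optimal rates when they are infinitely wide and their activation function is redesigned for every sample size. We show that neither condition is needed. We train both layers of a two-layer network with activation $\operatorname{sign}(z)|z|^\alpha$ by gradient flow on the unregularized square loss until it interpolates. For $1/2<\alpha<1$, all sufficiently wide networks are inconsistent. For $1/3\le\alpha\le1/2$, the neural tangent kernel is infinite on the diagonal, and we determine what replaces kernel interpolation. The trained network solves a regularized $\ell_p$ regression problem with $p=3/(1+\alpha)$, and its *width* sets the regularization parameter. Under symmetric noise, a cube-root network of width $n^7$ therefore overfits benignly in every fixed dimension, and the activation $z^{3/7}$ attains the minimax rate over a range of Sobolev classes without logarithmic loss. The signed square root is consistent for asymmetric noise as well.

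## 1 Introduction

An estimator overfits benignly if it interpolates noisy labels and is nevertheless consistent. This is well understood in high dimension (Bartlett et al., 2020). In fixed dimension, interpolation with standard kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022).

Haas, Holzmüller, von Luxburg and Steinwart (2023) showed how to escape this conclusion. They add a thin spike to a kernel, so that interpolation imitates ridge regression, and they realize the result as a neural tangent kernel (NTK). The height and bandwidth of the spike depend on the sample size $n$. Each $n$ thus needs its own activation function, with the ridge parameter built in by hand, and the guarantee concerns infinite width. They ask whether a single kernel can suffice, and they leave finite width to future work.

We answer the underlying question about networks: *one elementary activation function suffices for finite networks, trained to zero loss, to generalize at the optimal rate.*

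The activation is the signed power $\operatorname{sign}(z)|z|^\alpha$, and we call its point of infinite slope a cusp. For each training input, a tiny fraction of the neurons start near the cusp and can cross it during training. When $\alpha\le1/2$, these neurons form a private memory for that sample, and wider networks use this memory more heavily. The remaining neurons learn the signal. Width then acts as a ridge parameter $\rho$:

| Exponent $\alpha$ | Order of $\rho$ at width $m$ | Widths proved benign | Function estimated |
|---|---|---|---|
| $1/3$ | $m^{1/8}$ | $n^7\le m\ll n^8$ | conditional $\ell_{9/4}$-center |
| $3/7$ | $m^{1/20}$ | $n^7\le m\ll n^{20}$ | conditional $\ell_{21/10}$-center |
| $1/2$ | $\log m$ | $\log^2n\ll\log m\ll n$ | conditional mean |

For symmetric noise, all three functions equal the regression function. For $1/2<\alpha<1$ the mechanism disappears, and every width beyond a fixed power of $n$ overfits harmfully.

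Linearization cannot prove the positive results, because the neurons that memorize behave nonlinearly. We integrate their motion through the cusp by a change of variables and show that the memories of different samples hardly interact. This reduces training to $n$ nonlinear equations (Theorem 3), whose solution we then analyze statistically (Theorems 4 and 5).

## 2 Setup and prerequisites

**Notation.** We write $[t]^a=\operatorname{sign}(t)|t|^a$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the $L_2(P_X)$ norm for functions. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O_P$, do not depend on $n$ or $m$. "With high probability" means with probability tending to one as $n\to\infty$.

**Regression setup.** Fix $d\ge1$. The samples $(x_i,y_i)\in\mathbb S^d\times\mathbb R$ are i.i.d. from a distribution $P$ with the following property.

- **(D)** $P_X$ has a density $p_X$ with respect to the uniform distribution that is bounded above and away from zero. Almost surely, $\operatorname{Var}(y\mid x)\ge\sigma^2>0$ and $\mathbb E[y^4\mid x]\le C$.

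Apart from the fourth moment, this is the setting in which Haas et al. (2023, Theorem 6) prove inconsistency for Sobolev kernels. For $p\ge2$, the *conditional $\ell_p$-center* is
$$f_p(x)=\operatorname*{argmin}_{t\in\mathbb R}\mathbb E\big[|y-t|^p\mid x\big].$$
It is bounded under (D). It equals $f^*(x)=\mathbb E[y\mid x]$ if $p=2$ or if the noise is conditionally symmetric, for example Gaussian. The excess risk of $f$ is $\|f-f^*\|^2$.

**Networks with a cusp.** Let $\phi(z)=[z]^\alpha$ with $0<\alpha<1$. To include biases, put $u(x)=(x,1)/\sqrt2$. For even $m$, the network is
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi(\langle w_j,u(x)\rangle),\qquad\theta=(a_j,w_j)_{j\le m}.$$
We initialize antisymmetrically (Zhang et al., 2020). For $j\le m/2$, the $w_j$ are independent standard Gaussian vectors, $w_{j+m/2}=w_j$, $a_j=1$ and $a_{j+m/2}=-1$. The initial function is therefore zero.

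**Training.** All parameters follow gradient flow on $\mathcal L(\theta)=\frac12\sum_i(y_i-f_\theta(x_i))^2$. Since $\phi'(0)=\infty$, we specify the notion of solution.

**Definition 1 (Trajectory).** Let $\theta^M$ be the gradient flow for the activation $\phi_M(z)=\int_0^z\min\{\phi',M\}$. A *trajectory* is a locally uniform limit of $\theta^M$ along a sequence $M\to\infty$, with the data and the initialization held fixed.

Trajectories exist and solve the gradient flow equation wherever it is defined (Lemma A.1). Our bounds hold for all trajectories simultaneously. We denote the network at time $t=\infty$ by $\hat f$.

**The tangent kernel.** Let $z,z'$ be standard Gaussians with correlation $\gamma=\langle u(x),u(x')\rangle\in[0,1]$. The NTK (Jacot et al., 2018) is
$$\Theta(x,x')=\gamma\,\mathbb E[\phi'(z)\phi'(z')]+\mathbb E[\phi(z)\phi(z')].$$
It is finite for $x\ne x'$. Its diagonal is finite exactly when $\alpha>1/2$.

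## 3 Related work

**Benign overfitting in fixed dimension.** The closest work is Haas et al. (2023), from which we take the idea of producing spikes through the activation function. Their sequence of kernels attains optimal Sobolev rates up to a factor $\log^2n$. Singular local averaging rules can also interpolate consistently (Devroye et al., 1998) and optimally (Belkin et al., 2019). Mallinar et al. (2022) predict benign overfitting for barely summable kernel spectra, and Barzilai and Shamir (2024) prove that such spectra regularize themselves. We know of no earlier minimax rate for interpolating, gradient-trained networks with a fixed activation in fixed dimension.

**Inconsistency results.** Li et al. (2024) exclude polynomial rates for interpolation with many common kernels. Karhadkar et al. (2026) prove harmful overfitting in non-Hilbert Sobolev spaces. Kornowski et al. (2023) and Joshi et al. (2024) obtain negative results for univariate ReLU networks. Positive results for trained networks, such as Frei et al. (2022), typically let the dimension grow.

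**Singular neural kernels.** Radhakrishnan et al. (2023) obtain singular kernels at infinite depth, and Eilers et al. (2024) obtain them for the sign activation. In these limits, the regression predictor vanishes away from the training set, while its sign remains informative. Theorem 4 shows a similar collapse at excessive width, preceded by a range of widths in which regression succeeds.

## 4 Inconsistency of overfitting with mild cusps

An unbounded derivative alone does not make overfitting benign.

**Theorem 2 (Mild cusps overfit harmfully).** *Assume (D) and $1/2<\alpha<1$. There are $C_0,c>0$ such that the following holds whenever $m\ge n^{C_0}$. With high probability, training converges to an interpolating network. For every fixed $f\in L_2(P_X)$,*
$$\liminf_{n\to\infty}\mathbb P\big(\|\hat f-f\|^2\ge c\big)\ge c.$$

**Proof idea.** Since $\phi'$ is square integrable under the Gaussian measure, the neurons near the cusp contribute little. The network approximates the minimum-norm interpolant of a Sobolev kernel, which spreads each noisy label over a volume of order $1/n$. Appendix B gives the proof. ∎

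## 5 Consistency via sharp cusps

Put
$$\beta=1-2\alpha,\qquad p=\frac3{1+\alpha},\qquad q=\frac1{p-1}=\frac{1+\alpha}{2-\alpha}.$$
We make the following assumption on the exponent and the width $m=m_n$.

- **(W)** Either $1/3\le\alpha<1/2$ and $m\ge n^7$, or $\alpha=1/2$ and $\log m/\log^2n\to\infty$.

With the constant $c_\alpha>0$ determined in Lemma A.3, define
$$\rho=\rho(m)=\begin{cases}c_\alpha\,m^{\beta/(2+2\alpha)},&\alpha<1/2,\\ c_\alpha\log m,&\alpha=1/2.\end{cases}$$

### 5.1 Width acts as a regularizer

Let $r_i(t)=y_i-f_{\theta(t)}(x_i)$. For a sufficiently large constant $C$, set
$$\mathcal E_n=\big(n^{6+2\alpha}/m\big)^{1/(2+2\alpha)}\log^Cm+1/n.$$
Under (W), $\mathcal E_n\to0$ and $\rho\to\infty$.

**Theorem 3 (What the trained network computes).** *Assume (D) and (W). With high probability, training converges to an interpolating network and the integrals $A_i=\int_0^\infty r_i(t)\,dt$ exist. They satisfy*
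$$\frac1n\sum_{i=1}^n\Big(y_i-[\rho A_i]^q-\sum_{k\ne i}\Theta(x_i,x_k)A_k\Big)^2+\Big\|\hat f-\sum_{k=1}^nA_k\Theta(\cdot,x_k)\Big\|^2=O_P\Big(\mathcal E_n+\frac1\rho\Big).$$

To interpret this, suppose that $\Theta$ were bounded. The minimizer of
$$\frac1p\sum_i|y_i-f(x_i)|^p+\frac\rho2\|f\|_{\mathcal H_\Theta}^2$$
would be $\sum_kA_k\Theta(\cdot,x_k)$, with $y_i=[\rho A_i]^q+\sum_k\Theta(x_i,x_k)A_k$. The network approximately solves these equations with the infinite diagonal deleted. Its spike at $x_i$ has height $[\rho A_i]^q$.

**Proof idea.** Near the cusp, a preactivation $z$ at $x_i$ approximately obeys $\dot z=\pm m^{-1/2}r_i\phi'(z)$. In the coordinate $\zeta=\int dz/\phi'(z)$, training is a translation by $\pm A_i/\sqrt m$. Averaging its effect over the initialization gives $[\rho A_i]^q$. Neurons far from the cusp produce the kernel terms. Neurons near the cusp at two inputs are rare, and an energy estimate controls them. See Appendices C and D.1. ∎

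### 5.2 Benign overfitting at optimal rates

**Theorem 4 (Benign overfitting with a single activation function).** *Assume (D) and (W).*

1. *If $\rho(m)/n\to0$, then $\|\hat f-f_p\|\to0$ in probability. In particular, $\hat f$ is consistent if the noise is conditionally symmetric or if $\alpha=1/2$.*
2. *If $\rho(m)/n\to\infty$, then $\|\hat f\|\to0$ in probability.*

The target needs no smoothness. Part 2 shows that the upper limits in the introductory table have the correct order: beyond them, the network memorizes and learns nothing else.

**Theorem 5 (Optimal rates).** *Assume (D) and $\sqrt2-1\le\alpha\le1/2$. Let $f_p\in H^s(\mathbb S^d)$ with $d/2<s\le d-\beta$. Choose the width so that $\rho(m)\asymp n^{(2s+\beta)/(2s+d)}$. Then (W) holds, and*
$$\|\hat f-f_p\|^2=\begin{cases}O_P\big(n^{-2s/(2s+d)}\big),&\alpha<1/2,\\ O_P\big(n^{-2s/(2s+d)}\log n\big),&\alpha=1/2.\end{cases}$$
*The bound is uniform over distributions with given constants in (D) and a given bound on $\|f_p\|_{H^s}$.*

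The rate $n^{-2s/(2s+d)}$ is minimax optimal already for Gaussian noise (see Haas et al., 2023, Appendix G). For $\alpha<1/2$, the prescribed width is polynomial in $n$.

**Proof idea.** We compare $(A_i)$ with independent coefficients that assign exactly the noise to the spikes, up to a small correction that produces the signal. Monotonicity of $t\mapsto[t]^{p-1}$ turns this comparison into a bias–variance bound. See Appendices D.2 and D.3. ∎

**Remark 6 (The activation selects the loss).** For $\alpha<1/2$, the network estimates an $\ell_p$-center although it is trained on the square loss. For labels $\pm1$ with $\eta(x)=P(y=1\mid x)$,
$$f_p=\frac{\eta^q-(1-\eta)^q}{\eta^q+(1-\eta)^q}.$$
This generally differs from $f^*=2\eta-1$, but has the same sign. Under the conditions of Theorem 4(1), $\operatorname{sign}\hat f$ is therefore a Bayes-consistent classifier.

## 6 Conclusion

A fixed cusp lets a finite network build its own spikes. The exponent of the cusp determines the effective loss, and the width determines the amount of regularization. Among the activations studied here, the mechanism operates exactly when the derivative fails to be square integrable.

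**Future work.** Our widths are impractically large, and we do not claim that the restrictions $m\ge n^7$ and $\alpha\ge1/3$ are necessary. Discrete gradient steps, deep networks and adaptation to unknown smoothness remain open.

## Appendix A: Trajectories, the kernel and the spike function

Write $\tau=m^{-1/2}$, $u_i=u(x_i)$ and $z_{ji}(t)=\langle w_j(t),u_i\rangle$. Let $x_0\sim P_X$ be an independent test point, with $r_0=A_0=0$. Sums over $k$ range within $[n]$. For $0<a<1$, we often use
$$\big|[z+\Delta]^a-[z]^a\big|\lesssim\min\{|\Delta|^a,\ |\Delta||z|^{a-1}\}.\tag{A.1}$$
Define
$$\zeta(z)=\frac{[z]^{2-\alpha}}{\alpha(2-\alpha)},\qquad h=\phi\circ\zeta^{-1}.$$
Then $\zeta'=1/\phi'$ and $h'(\zeta(z))=\phi'(z)^2$. Moreover, $h$ is a positive multiple of $[\cdot]^{\alpha/(2-\alpha)}$.

**Lemma A.1 (Trajectories).** *Trajectories exist, are locally absolutely continuous, and have the following properties.*

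1. *Always $\dot a_j=\tau\sum_kr_k\phi(z_{jk})$. While no $z_{jk}$ vanishes, $\dot w_j=\tau a_j\sum_kr_k\phi'(z_{jk})u_k$.*
2. *Let $0\le i\le n$. While $z_{jk}\ne0$ for all $k\ne i$, put $D_{ji}=\tau a_j\sum_{k\ne i}r_k\phi'(z_{jk})u_k$. Then $\dot w_j$ and $D_{ji}$ have the same component orthogonal to $u_i$, and*
$$\frac d{dt}\zeta(z_{ji})=\tau a_jr_i+\zeta'(z_{ji})\langle D_{ji},u_i\rangle.\tag{A.2}$$
3. *If $\|\dot\theta\|^2\ge\omega\|r\|^2$ almost everywhere on $[0,T)$, then $\|r(t)\|\le e^{-\omega t}\|y\|$ there, and $\int_0^T\|\dot\theta\|\le2\|y\|/\sqrt\omega$.*

*Proof.* The function $\phi_M'$ is Lipschitz, and the energy identity gives $\int\|\dot\theta^M\|^2\le\|y\|^2/2$. The flows $\theta^M$ are therefore global and uniformly Hölder continuous. Arzelà–Ascoli gives a limit, and weak lower semicontinuity gives
$$\int_t^{t'}\|\dot\theta\|^2\le\mathcal L(\theta(t))-\mathcal L(\theta(t')).$$
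The integrated identities in 1 and 2 hold for $\phi_M$ and $\zeta_M=\int_0^{\cdot}1/\phi_M'$. They pass to the limit because $\phi_M\to\phi$ and $\zeta_M'\to\zeta'$ uniformly, while $\phi'_M=\phi'$ outside a shrinking neighborhood of zero.

In 3, the decay follows from the energy inequality and Grönwall's lemma. Applying Cauchy–Schwarz on consecutive intervals of length $1/\omega$ gives the bound on the path length. ∎

**Lemma A.2 (Spectrum).** *For $0<\alpha<1$, we have $\Theta=\sum_{j\text{ odd}}c_j\gamma^j$ with $c_j\asymp j^{\beta/2-1}$. Under the uniform distribution, its eigenvalue on spherical harmonics of degree $\ell$ satisfies*
$$\mu_\ell\asymp(1+\ell)^{\beta-d}.$$
*For $\alpha\le1/2$ and $\vartheta=\sqrt{1-\gamma^2}$, also $\mathbb E[\phi'(z)\phi'(z')]\lesssim\vartheta^{-\beta}\log(e/\vartheta)$.*

*Proof.* For $a>-1$, the Hermite polynomials satisfy
$$\mathbb E[|z|^a\mathrm{He}_{2j}(z)]=a(a-2)\cdots(a-2j+2)\,\mathbb E|z|^a.$$
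Take $a=\alpha-1$ and apply Mehler's formula. Termwise integration is justified by $|\mathrm{He}_j(z)|\lesssim\sqrt{j!}\,e^{z^2/4}$. Thus $\mathbb E[\phi'(z)\phi'(z')]$ is an even series whose coefficient of $\gamma^{2j}$ is of order $(1+j)^{-\alpha-1/2}$. Summing gives the last claim. By Gaussian integration by parts, $\mathbb E[\phi(z)\phi(z')]$ is the antiderivative of this series that vanishes at zero. This gives the first claim.

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $\gamma^j$ is zero for $\ell>j$ and otherwise equals
$$\frac{\Gamma(d)\Gamma(j+d/2)}{\Gamma(d/2)\Gamma(j+d)}\prod_{v=0}^{\ell-1}\frac{j-v}{j+d+v}.$$
The prefactor is of order $j^{-d/2}$. The product is at most $e^{-\ell^2/(2j+d)}$, and it is at least $1/2$ when $j\ge2\ell(\ell+d)$. Multiplying by $c_j$ and summing gives the order of $\mu_\ell$. ∎

**Lemma A.3 (Spike function).** *Let $\alpha\le1/2$ and $z\sim\mathcal N(0,1)$. Define*
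$$g(v)=\mathbb E\,h(\zeta(z)+v),\qquad G(A)=\sqrt m\,g(\tau A)+A\,\mathbb E\phi(z)^2.$$
*For $|v|,|v'|\le1/2$,*
$$|g(v+v')-g(v)|\lesssim|v'|^q\log(e/|v'|).\tag{A.3}$$
*For a suitable $c_\alpha$ in the definition of $\rho$ and all $|A|\le\sqrt m$,*
$$G(A)=[\rho A]^q+O\big(|A|(1+|\log|A||)\big).\tag{A.4}$$

*Proof.* The function $g$ is odd. Substituting $\xi=\zeta(z)$ and using Fubini's theorem gives
$$g'(v)=c\int|\xi+v|^{\frac\alpha{2-\alpha}-1}|\xi|^{\frac1{2-\alpha}-1}\exp\big(-c'|\xi|^{\frac2{2-\alpha}}\big)\,d\xi.$$
For $0<|v|\le1$, replacing the exponential by $\mathbf 1_{|\xi|\le2}$ changes the integral by $O(1)$. The two powers have total degree $q-2$. Rescaling $\xi$ by $|v|$ therefore yields
$$g'(v)=\begin{cases}c''|v|^{q-1}+O(1),&\alpha<1/2,\\ c''\log(1/|v|)+O(1),&\alpha=1/2.\end{cases}$$
Both claims follow by integration, since $(1-q)/(2q)=\beta/(2+2\alpha)$. ∎

## Appendix B: Proof of Theorem 2

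Put $\delta=m^{-1/20}$. Call a quantity *small* if it is $O_P(n^Cm^{-c})$ with exponents depending only on $\alpha$. Taking $C_0$ large makes it smaller than any prescribed power of $1/n$.

**Step 1: The kernel matrix.** With high probability, the inputs are $n^{-3}$-separated. For an odd $j\asymp n^7$, the matrix $(\gamma(x_i,x_k)^j)_{ik}$ is then at least $I/2$. All powers of $\gamma$ are positive semidefinite kernels. Hence Lemma A.2 gives $K:=(\Theta(x_i,x_k))_{ik}\succeq2n^{-11}I$ for large $n$.

Let $J_i$ contain the neurons with $|z_{jk}(0)|>\delta$ for all $k\in[n]\cup\{i\}$. This is the same set for all $i\ge1$. A neuron lies outside $J_i$ with probability $O(n\delta)$. Since $\phi'(z)^2+\phi(z)^2$ has a moment of order greater than one, Hölder's inequality shows that
$$\frac1m\sum_{j\notin J_i}\big(\phi'(z_{ji}(0))^2+\phi(z_{ji}(0))^2\big)\quad\text{is small.}\tag{B.1}$$
By the same argument and Chebyshev's inequality, the initial tangent kernel of the neurons in $J_i$ differs from $\Theta(x_i,x_k)$ by a small amount. Both statements hold simultaneously for all $i,k$.

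**Step 2: Convergence.** With high probability, $\|y\|\lesssim\sqrt n$ and $\max_j\|w_j(0)\|\le\log m$. Consider times up to which both $\int\|r\|$ and $\|\theta-\theta(0)\|$ are at most $n^{12}$. By Lemma A.1(1) and continuity, every $a_j$, and every $w_j$ with $j\in J_i$, moves by at most $n^C\tau/\delta\le\delta^4$.

The gradient of $f_\theta(x_i)$ with respect to a neuron in $J_i$ has norm $O(\tau/\delta)$ and changes by $O(\tau\delta^2)$. The tangent kernel of these neurons thus changes by $O(\delta)$ in each entry. Hence $\|\dot\theta\|^2\ge n^{-11}\|r\|^2$. By Lemma A.1(3), neither bound $n^{12}$ is ever reached, and training converges to an interpolant.

**Step 3: Linearization.** Put $A_k=\int_0^\infty r_k$. The neurons in $J_i$ change the output at $x_i$ by $\sum_k\Theta(x_i,x_k)A_k$, up to a small error. The change caused by the other neurons is small by (A.1), (B.1) and Cauchy–Schwarz. Thus $KA-y$ is small. Consequently, so is $\hat f(x_0)-\sum_iy_iL_i(x_0)$, where $L_i\in\mathcal H_\Theta$ has minimum norm subject to $L_i(x_k)=\mathbf 1_{i=k}$.

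**Step 4: The interpolant is inconsistent.** We use a local argument in the spirit of Rakhlin and Zhai (2019). By Lemma A.2, $\mathcal H_\Theta=H^{d/2+\alpha-1/2}(\mathbb S^d)$ with equivalent norms. This space embeds into the Hölder space $C^{\alpha-1/2}$.

With probability at least $1/2$, a given $x_i$ is at distance at least $cn^{-1/d}$ from the other training inputs. Comparison with a bump function then gives $\|L_i\|_{\mathcal H_\Theta}\lesssim n^{(\alpha-1/2)/d}$. Hence $L_i\ge1/2$ on a ball of radius $c'n^{-1/d}$ around $x_i$. For small $c'$ these balls are disjoint, so $x_0$ lies in one of them with probability bounded below.

By (D) and the Paley–Zygmund inequality, $\mathbb P(|y_i-t|\ge\sigma/2\mid x_i)\ge c$ for every $t$. Conditioning on all inputs and the other labels shows that $|\sum_ky_kL_k(x_0)-f(x_0)|\ge\sigma/4$ with probability bounded below. By Step 3, $\mathbb E\min\{1,\|\hat f-f\|^2\}$ is bounded below for large $n$. This proves the theorem. ∎

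## Appendix C: Training dynamics at a sharp cusp

Assume (D) and (W). With constants $c_0\in(0,1)$ and $C_1$ chosen below, define $\delta$ and $R$ by
$$\sqrt m\,\delta^{1+\alpha}=C_1\sqrt n,\qquad R=c_0\sqrt m\,\delta^{2-\alpha}=c_0C_1\sqrt n\,\delta^\beta.\tag{C.1}$$
Write $X\lessapprox Y$ for $X\lesssim Y\log^Cm$. By (W), $\log(1/\delta)\asymp\log m$, and $n^2\delta\log^Cm\to0$ for every $C$.

Call a term *negligible* if, on the event in the next proposition, its absolute value is at most a variable $Z$ with $\mathbb EZ^2\lessapprox n^2\delta$. Here $Z$ may depend only on $x_0,\dots,x_n$ and the initialization.

**Proposition C.1.** *There is an event of high probability, determined by the training data and the initialization, on which every trajectory converges to an interpolant and $\|A\|\le R$. For every $0\le i\le n$, the term*
$$\hat f(x_i)-G(A_i)-\sum_{k\ne i}\Theta(x_i,x_k)A_k$$
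*is negligible.*

*Proof.* From now on, $z_{ji}$ without a time argument means $z_{ji}(0)$, and $a_j^0=a_j(0)$. Measure proximity to the cusp by
$$\chi(z)=\min\{1,\delta/|z|\},\qquad\chi_{ji}=\chi(z_{ji}),\qquad S_{ji}=\sum_{k\ne i}\chi_{jk}.$$
Call neuron $j$ *$i$-regular* if $S_{ji}<1$. It then satisfies $|z_{jk}|>\delta$ for all $k\ne i$. Let $\mathbb E_w$ average over the initialization only. Given the inputs, the neurons form $m/2$ independent pairs.

**Step 1: Gaussian estimates.** For $k\ne i$, put $\gamma_{ik}=\langle u_i,u_k\rangle$ and $\vartheta_{ik}=(1-\gamma_{ik}^2)^{1/2}$. Given the inputs and $z_{ji}$, the variable $z_{jk}$ is Gaussian with standard deviation $\vartheta_{ik}$. Therefore
$$\mathbb E_w[\chi_{jk}\mid z_{ji}]\lessapprox\chi(\vartheta_{ik}),\qquad\mathbb E_w[\phi'(z_{jk})\mid z_{ji}]\lesssim\vartheta_{ik}^{\alpha-1}.$$
Since $\vartheta_{ik}\ge\|x_i-x_k\|/2$, we have $\mathbb P(\vartheta_{ik}\le v\mid x_k)\lesssim v$. It follows that
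$$\mathbb E_w\chi_{ji}\lessapprox\delta,\qquad\mathbb E[\chi(\vartheta_{ik})\mid x_k]\lessapprox\delta,\qquad\mathbb E[\chi_{ji}S_{ji}]\lessapprox n\delta^2.\tag{C.2}$$

Let $\pi_{ik}=\mathbb E_w[\phi'(z_{ji})\phi'(z_{jk})\chi_{ji}]$, which is symmetric in $i,k$. For $\vartheta_{ik}>\delta$, use $\pi_{ik}\lesssim\delta^\alpha\vartheta_{ik}^{\alpha-1}$. For $\vartheta_{ik}\le\delta$, use the last bound in Lemma A.2. As $2\beta<1$, integration gives
$$\mathbb E\pi_{ik}^2\lessapprox\delta^{1-2\beta}.\tag{C.3}$$

Fix $Y$ with $Y^2>\mathbb Ey^2$. By (C.2), Markov's and Chebyshev's inequalities, and Gaussian tails, the following hold with high probability:

- $\|y\|\le Y\sqrt n$ and $\max_j\|w_j(0)\|\le\log m$.
- $W:=\sum_{i=1}^n\sum_j\chi_{ji}S_{ji}\le m\delta/\log m$.
- For each $i\in[n]$, at least $m\delta/2$ neurons have $\delta<|z_{ji}|\le2\delta$.

We work on this event and take $n$ large.

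**Step 2: Regular neurons move little.** Steps 2 and 3 adapt the continuation argument of Du et al. (2019). Put $B_k(t)=\int_0^t|r_k|$. Let $T$ be the first time at which $\|B\|=R$ or $\|\theta-\theta(0)\|=n$. Before $T$,
$$|a_j(t)-a_j^0|\le\tau\sqrt nR\,(n+\log m)^\alpha\lessapprox n\delta^{3/2},$$
so $|a_j(t)-a_j^0|\le\delta$.

We claim that every $i$-regular neuron satisfies $\|w_j(t)-w_j(0)\|\le\delta/2$ before $T$. As long as this holds, $\phi'(z_{jk}(t))\asymp\delta^{\alpha-1}\chi_{jk}^{1-\alpha}$ whenever $|z_{jk}|>\delta$. Cauchy–Schwarz and $2-2\alpha\ge1$ give
$$\int_0^t\|D_{ji}\|\lesssim\tau\delta^{\alpha-1}R\Big(\sum_{k\ne i}\chi_{jk}^{2-2\alpha}\Big)^{1/2}\le c_0\delta S_{ji}^{1-\alpha}.\tag{C.4}$$
If $|z_{ji}|>\delta$, sample $i$ adds at most $O(c_0\delta)$ to the displacement. If $|z_{ji}|\le\delta$, then (A.2) shows that $\zeta(z_{ji}(t))$ changes by $O(c_0\delta^{2-\alpha})$. Hence $z_{ji}(t)$ changes by $O(c_0^{1/(2-\alpha)}\delta)$, while (C.4) bounds the orthogonal movement.

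The implied constants depend only on $\alpha$. For small $c_0$, the displacement is at most $\delta/4$, and the claim follows by continuity.

**Step 3: Convergence.** The sets
$$\mathcal P_i=\{j:\delta<|z_{ji}|\le2\delta,\ S_{ji}<1/2\},\qquad i\in[n],$$
are disjoint. Each has at least $m\delta/2-4W\ge m\delta/4$ elements. For $j\in\mathcal P_i$, separate the term $k=i$ in $\dot w_j$ and apply Cauchy–Schwarz to the rest:
$$\|\dot w_j\|^2\ge\tau^2\delta^{2\alpha-2}\big(c\,r_i^2-C\|r\|^2S_{ji}\big).$$
The $S_{ji}$ occurring here sum to at most $2W$. Thus $\|\dot\theta\|^2\ge c_1\delta^{-\beta}\|r\|^2$ before $T$, where $c_1$ depends only on $\alpha$.

Choose $C_1=2Y/(c_0c_1)$. Lemma A.1(3) gives
$$\|B\|\le R/2,\qquad\int_0^T\|\dot\theta\|\lesssim(n\delta^\beta)^{1/2}.\tag{C.5}$$
Hence $T=\infty$, and the trajectory converges to an interpolant. Write $B=B(\infty)$. Since $R^2\asymp n\delta^{2\beta}$, Cauchy–Schwarz gives a useful rule for functions $Z_k$ of the inputs and initialization:
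$$\max_k\mathbb EZ_k^2\lessapprox\delta^{1-2\beta}\quad\Longrightarrow\quad\sum_kB_k|Z_k|\text{ is negligible.}\tag{C.6}$$

Now fix $i$ and put $\hat z_j=z_{ji}(\infty)$. Since the initial function vanishes,
$$\hat f(x_i)=\tau\sum_j(a_j(\infty)-a_j^0)\phi(\hat z_j)+\tau\sum_ja_j^0\big(\phi(\hat z_j)-\phi(z_{ji})\big).\tag{C.7}$$

**Step 4: The output layer.** The first sum in (C.7) equals
$$\sum_k\int_0^\infty r_k(t)\,\frac1m\sum_j\phi(z_{jk}(t))\phi(\hat z_j)\,dt.$$
By (C.1) and (C.5), the mean squared displacement of the neurons is $O(\delta^3)$. By (A.1), the inner average therefore differs from $m^{-1}\sum_j\phi(z_{jk})\phi(z_{ji})$ by $\lessapprox\delta^{3\alpha/2}$. The latter average has conditional variance $O(1/m)$. By (C.6), the first sum in (C.7) equals $\sum_kA_k\mathbb E_w[\phi(z_{ji})\phi(z_{jk})]$ up to a negligible term.

**Step 5: Irregular neurons.** Put $U=m^{-1}\sum_j\chi_{ji}\mathbf 1_{S_{ji}\ge1}$. By (C.2), $\mathbb E_wU\lessapprox\delta$ and $\mathbb EU\lessapprox n\delta^2$. Hence
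$$\mathbb EU^2\le\mathbb E(\mathbb E_wU)^2+\tfrac2m\mathbb EU\lessapprox n\delta^3.$$
By (A.1),
$$|\phi(\hat z_j)-\phi(z_{ji})|\lesssim\delta^{\alpha-1}\chi_{ji}^{1-\alpha}|\hat z_j-z_{ji}|+\delta^\alpha\chi_{ji}.$$
Using Cauchy–Schwarz and (C.5), the neurons that are not $i$-regular contribute at most
$$C\sqrt n\big((U/\delta)^{1/2}+U/\delta\big)$$
to the second sum in (C.7). This is negligible. Again by (A.1),
$$|h(\zeta(z)+v)-h(\zeta(z))|\lesssim\delta^\alpha\chi(z)\qquad\text{for }|v|\lesssim\delta^{2-\alpha}.\tag{C.8}$$
For irregular neurons, we may therefore replace $\phi(\hat z_j)$ by $h(\zeta(z_{ji})+a_j^0\tau A_i)$ at negligible cost.

**Step 6: Interaction between samples.** For an $i$-regular neuron, integrating (A.2) gives
$$\zeta(\hat z_j)=\zeta(z_{ji})+a_j^0\tau A_i+v_j'+v_j,\qquad|v_j'|\le c_0\delta^{3-\alpha},$$
where $v_j=\int_0^\infty\zeta'(z_{ji}(t))\langle D_{ji},u_i\rangle\,dt$.

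Let $J$ be the set of $i$-regular neurons with $|z_{ji}|>\delta$. For $j\in J$, both $\zeta(\hat z_j)$ and $\zeta(\hat z_j)-v_j$ are images under $\zeta$ of points within $\delta/2$ of $z_{ji}$, provided $c_0$ is small. On that interval, $\phi'=\phi'(z_{ji})(1+O(\chi_{ji}))$. The analogous estimate holds for each $z_{jk}(t)$. The mean value theorem and $h'\circ\zeta=(\phi')^2$ give
$$\phi(\hat z_j)-h(\zeta(\hat z_j)-v_j)=a_j^0\tau\sum_{k\ne i}\gamma_{ik}X_{jk}\Big(A_k+O\big(B_k(\chi_{ji}+\chi_{jk}+\delta)\big)\Big),\tag{C.9}$$
where $X_{jk}=\phi'(z_{ji})\phi'(z_{jk})$. On our event, $\delta\lessapprox\chi_{ji}$.

Multiply (C.9) by $\tau a_j^0$ and sum over $J$. Two averages arise:
$$\frac1m\sum_{j\in J}X_{jk},\qquad\frac1m\sum_{j\in J}X_{jk}(\chi_{ji}+\chi_{jk}).$$
Whenever $|z_{ji}|,|z_{jk}|>\delta$, we have $X_{jk}\le\delta^{2\alpha-2}(\chi_{ji}\chi_{jk})^{1/2}$. Both averages thus have expected conditional variance $\lessapprox\delta^{-2\beta}/m$. By (C.6), we may replace them by their conditional means. The second mean is at most $2\pi_{ik}$, so its contribution is negligible by (C.3).

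The first mean differs from $\mathbb E_wX_{jk}$ by $\mathbb E_w[X_{jk}\mathbf 1_{j\notin J}]$. The cases $\chi_{ji}=1$ and $\chi_{jk}\ge1/2$ contribute at most $3\pi_{ik}$. In the remaining case, $S':=S_{ji}-\chi_{jk}\ge1/2$. By Cauchy–Schwarz and Step 1, this case contributes at most
$$2\delta^{2\alpha-2}\big(\mathbb E_w[\chi_{ji}S']\,\mathbb E_w[\chi_{jk}S']\big)^{1/2}\lessapprox\delta^{-\beta}\Big(\sum_{l\ne i,k}\chi(\vartheta_{il})\sum_{l\ne i,k}\chi(\vartheta_{kl})\Big)^{1/2}.$$
Given $(x_l)_{l\ne i,k}$, the two sums are independent, with means $\lessapprox n\delta$. The last expression therefore has second moment $\lessapprox\delta^{-2\beta}n^2\delta^2\le\delta^{1-2\beta}$, and (C.6) applies again.

In total, the terms (C.9) contribute $\sum_{k\ne i}A_k\gamma_{ik}\mathbb E_wX_{jk}$ up to a negligible error.

**Step 7: The spike.** Since $h$ is odd, what remains of (C.7) is
$$\Xi=\tau\sum_j\Big(h\big(a_j^0\zeta(z_{ji})+\tau A_i+a_j^0\tilde v_j\big)-h\big(a_j^0\zeta(z_{ji})\big)\Big).$$
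Here $\tilde v_j=v_j'+v_j\mathbf 1_{|z_{ji}|\le\delta}$ for regular neurons, and $\tilde v_j=0$ otherwise.

Define $S_j^\perp$ like $S_{ji}$, but using the component of $w_j(0)$ orthogonal to $u_i$. Given the inputs, it is independent of $z_{ji}$. As in Step 1, $\mathbb ES_j^\perp\lessapprox n\delta$. If $|z_{ji}|\le\delta$, the projection changes every preactivation by at most $\delta$, so $S_{ji}\le2S_j^\perp$. By (C.4), every neuron satisfies
$$|\tilde v_j|\le\bar v_j:=C\delta^{2-\alpha}\big(\min\{1,S_j^\perp\}^{1-\alpha}+\delta^{2\alpha}\big).$$
Thus $\Xi_-(\tau A_i)\le\Xi\le\Xi_+(\tau A_i)$ for the increasing functions
$$\Xi_\pm(v)=\tau\sum_j\Big(h\big(a_j^0\zeta(z_{ji})+v\pm\bar v_j\big)-h\big(a_j^0\zeta(z_{ji})\big)\Big).$$
For fixed $|v|\le\delta^{2-\alpha}$, independence gives $\mathbb E_w\Xi_\pm(v)=\sqrt m\,\mathbb E_wg(v\pm\bar v_1)$. By (C.8), the conditional variance is $O(\delta^{1+2\alpha})$.

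Cover this interval, which contains $\tau A_i$, by a grid of mesh at most $\delta^{2+\alpha}$ with $O(\delta^{-2\alpha})$ points. The largest deviation $Z$ of $\Xi_\pm$ from its conditional mean on the grid satisfies $\mathbb EZ^2\lesssim\delta$. Monotonicity, (A.3) and (C.1) now give
$$|\Xi-\sqrt m\,g(\tau A_i)|\lessapprox Z+\sqrt n\,\mathbb E_w\big[\min\{1,S_1^\perp\}^{q(1-\alpha)}+\delta^{2\alpha q}\big].$$
For $1/3\le\alpha\le1/2$, both exponents $q(1-\alpha)$ and $2\alpha q$ are at least $1/2$. The right side is therefore $\lesssim Z+(n\,\mathbb E_wS_1^\perp+n\delta)^{1/2}$, which is negligible.

Adding the contributions from Steps 4, 6 and 7 proves the proposition. ∎

## Appendix D: Proofs of Theorems 3, 4 and 5

Put
$$\psi(t)=[t]^{p-1},\quad\xi_i=[\rho A_i]^q,\quad\varepsilon_i=y_i-f_p(x_i),\quad\lambda=\rho/n,\quad\nu=n^{(p-2)/2}.$$
Then $\rho A_i=\psi(\xi_i)$ and $\mathbb E[\psi(\varepsilon_i)\mid x_i]=0$. We have $2\le p\le9/4$ and
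$$|\psi(a)-\psi(b)|\asymp(|b|+|a-b|)^{p-2}|a-b|.\tag{D.1}$$

For $\alpha<1/2$, (C.1) and (W) give $\delta^{-\beta}\asymp\rho/\nu$ and $\rho\gtrsim\nu^7$. In that case, $\|A\|\le R$ implies $|\xi_i|\lesssim\sqrt n$. For $\alpha=1/2$, we have $p=2$ and $\nu=1$. Also, $\max_i|\varepsilon_i|\le\sqrt n$ with high probability. In both cases, we may thus assume
$$|\xi_i|^{p-2}+|\varepsilon_i|^{p-2}\lesssim\nu,\qquad\nu^2\log^2n\lesssim\rho.\tag{D.2}$$

### D.1 Proof of Theorem 3 and Theorem 4(2)

**Step 1: Truncating the kernel.** Let $\Theta_N$ be the part of $\Theta$ of harmonic degree at most $N$, and let $\kappa_N=\Theta_N(x,x)$. The harmonics of degree $\ell$ span a space of dimension $\asymp(1+\ell)^{d-1}$. By Lemma A.2,
$$\kappa_N\asymp\begin{cases}N^\beta,&\alpha<1/2,\\ \log(1+N),&\alpha=1/2,\end{cases}\qquad\|(\Theta-\Theta_N)(x,\cdot)\|^2\lesssim N^{2\beta-d}.\tag{D.3}$$
Choose $N=\lfloor c_2/\delta\rfloor$ if $\alpha<1/2$, and $N=n^3$ if $\alpha=1/2$. Write $\kappa=\kappa_N$, and let $H$ be the reproducing kernel Hilbert space of $\Theta_N$. For small $c_2$ and large $n$, (W) and (D.1)–(D.3) give
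$$\frac\kappa\rho|\psi(\xi_i)-\psi(b)|\le\frac12|\xi_i-b|\ \text{ for }b\in\{0,\varepsilon_i\},\qquad\frac{\kappa\log n}\rho\to0.\tag{D.4}$$

Put $F=\sum_kA_k\Theta_N(\cdot,x_k)$. Replacing $\Theta$ by $\Theta_N$ in Proposition C.1 causes a mean squared error $O_P(R^2nN^{2\beta-1})$. This is $O_P(n^2\delta)$ for $\alpha<1/2$, and $O_P(1/n)$ for $\alpha=1/2$. Moreover, (A.4) and (D.2) give
$$|G(A_i)-\xi_i|\lesssim|A_i|\log n+1/n\lesssim\rho^{-1/2}|\xi_i|+1/n.\tag{D.5}$$
Since $\nu n^2\delta\asymp(n^{6+2\alpha}/m)^{1/(2+2\alpha)}$, we obtain
$$y_i=\xi_i+F(x_i)-\kappa A_i+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le Z_i+C\rho^{-1/2}|\xi_i|,\tag{D.6}$$
where
$$\frac1n\sum_iZ_i^2+\|\hat f-F\|^2=O_P(\mathcal E_n/\nu).\tag{D.7}$$
In particular, $\max_iZ_i=O_P(\sqrt n)$, so $n^{-1}\sum_iZ_i^p=O_P(\mathcal E_n)$.

**Step 2: An a priori bound.** Multiply (D.6) by $\psi(\xi_i)=\rho A_i$ and average. By (D.4),
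$$\Big(\frac12-\frac C{\sqrt\rho}\Big)\frac1n\sum_i|\xi_i|^p+\lambda\|F\|_H^2\le\frac1n\sum_i|\xi_i|^{p-1}(|y_i|+Z_i).$$
Young's inequality yields
$$\frac1n\sum_i|\xi_i|^p+\lambda\|F\|_H^2=O_P(1).\tag{D.8}$$
Proposition C.1, (D.5) and (D.8) prove Theorem 3. Also $\|F\|^2\lesssim\|F\|_H^2=O_P(1/\lambda)$. Together with (D.7), this proves Theorem 4(2). ∎

### D.2 A bias–variance bound

Assume $\lambda\le1$, and set
$$N_0=\lceil\lambda^{-1/(d-\beta)}\rceil,\qquad V=\kappa_{N_0}/\rho.$$
For large $n$, we have $N_0\le2n^{3/2}\le N$. Hence $1/\rho\lesssim V\le\kappa/\rho\to0$. By (D.3), $V\asymp N_0^d/n$, with an additional factor $\log(1+N_0)$ when $\alpha=1/2$. Let $\mathcal T$ be the integral operator of $\Theta$ under the uniform distribution.

**Proposition D.1.** *Let $f_0$ be a deterministic spherical polynomial of degree at most $N_0$, and put $b=\lambda\mathcal T^{-1}f_0$. If $\|f_0\|_\infty+\|b\|_\infty\le C_2$, then*
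$$\|\hat f-f_p\|^2=O_P\big(\|f_0-f_p\|^2+\|b\|^2+V+\mathcal E_n\big).$$
*The constants depend only on $\alpha,d,C_2$ and those in (D).*

*Proof.* **Step 1: Comparison coefficients.** Let $I_i=\mathbf 1_{|\varepsilon_i|\ge\sigma/2}$. By the Paley–Zygmund inequality, $\mathbb E[I_i\mid x_i]\ge c$. Define
$$b_i=\frac{I_i\,b(x_i)}{\mathbb E[I_i\mid x_i]\,p_X(x_i)},\qquad A_i^*=\frac{\psi(\varepsilon_i)+b_i}\rho,$$
and
$$F_{\rm lo}=\sum_iA_i^*\Theta_{N_0}(\cdot,x_i)-f_0,\qquad F_{\rm hi}=\sum_iA_i^*(\Theta_N-\Theta_{N_0})(\cdot,x_i).$$
We have $\mathbb E[A_i^*\mid x_i]=b(x_i)/(\rho p_X(x_i))$, and $b$ has degree at most $N_0$. Both functions are therefore centered. Independence and (D.3) give
$$\lambda\,\mathbb E\|F_{\rm lo}\|_H^2\lesssim\frac{\lambda n\kappa_{N_0}}{\rho^2}=V,\qquad\mathbb E\|F_{\rm hi}\|^2\lesssim\frac{nN_0^{2\beta-d}}{\rho^2}\lesssim V.\tag{D.9}$$
In view of (D.7), it remains to bound
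$$\Phi:=F-f_0-F_{\rm hi}=F_{\rm lo}+\sum_i(A_i-A_i^*)\Theta_N(\cdot,x_i).$$

**Step 2: The perturbation.** Put $e_i=\varepsilon_i-\xi_i$ and $\psi_i=\psi(\varepsilon_i)-\psi(\xi_i)$. Then $A_i^*-A_i=(\psi_i+b_i)/\rho$. Let $F_{\rm hi}^{(i)}$ be $F_{\rm hi}(x_i)$ with its $i$-th summand omitted. Equation (D.6) becomes
$$\Phi(x_i)=e_i-\frac\kappa\rho\psi_i-\eta_i,\tag{D.10}$$
where
$$\eta_i=(f_0-f_p)(x_i)+\frac\kappa\rho b_i-\kappa_{N_0}A_i^*+F_{\rm hi}^{(i)}+\mathrm{err}_i.$$
With $Q_i(t)=(1+|\varepsilon_i|^{p-2})t^2+|t|^p$, we claim that
$$\frac1n\sum_i\big(b_i^2+Q_i(\eta_i)\big)=O_P\big(\|f_0-f_p\|^2+\|b\|^2+V+\mathcal E_n\big).\tag{D.11}$$
Clearly $\mathbb Eb_i^2\lesssim\|b\|^2$. We treat the terms of $\eta_i$ separately.

- The first two are bounded. They contribute $O(\|f_0-f_p\|^2+\|b\|^2)$ in expectation.
- The third equals $-V(\psi(\varepsilon_i)+b_i)$. It contributes $O(V^2)$, because the required noise moments have orders at most $\max\{3p-4,\ p(p-1)\}<4$.
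- Given sample $i$, the fourth is a sum of independent centered variables $X_k$, with total variance $O(V)$. Since $|\Theta_N-\Theta_{N_0}|\le\kappa$, also $\sum_k\mathbb E|X_k|^p\lesssim(\kappa/\rho)^{p-2}V\lesssim V$. Rosenthal's inequality, $\mathbb E|\sum X_k|^p\lesssim(\sum\mathbb EX_k^2)^{p/2}+\sum\mathbb E|X_k|^p$, bounds its contribution by $O(V)$.
- The last contributes $O_P(\mathcal E_n+1/\rho)$ by (D.2), (D.6)–(D.8) and Hölder's inequality.

This proves (D.11).

**Step 3: Monotonicity.** Take the $H$-inner product of the second expression for $\Phi$ with $\lambda\Phi$:
$$\lambda\|\Phi\|_H^2+\frac1n\sum_i(\psi_i+b_i)\Phi(x_i)=\lambda\langle F_{\rm lo},\Phi\rangle_H.$$
The numbers $\psi_i$ and $e_i$ have the same sign. By (D.4), $e_i-\kappa\psi_i/\rho$ lies between $e_i/2$ and $e_i$. Hence (D.10) gives
$$(\psi_i+b_i)\Phi(x_i)\ge\tfrac12\psi_ie_i-|\psi_i\eta_i|-|b_ie_i|-|b_i\eta_i|.$$
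Distinguishing whether $|\eta_i|\le|e_i|/8$, and using (D.1), gives
$$|\psi_i\eta_i|\le\tfrac18\psi_ie_i+CQ_i(\eta_i).$$
By (D.1), also $I_ie_i^2\lesssim\psi_ie_i$. Since $b_i=I_ib_i$, this implies $|b_ie_i|\le\psi_ie_i/8+Cb_i^2$. Combining these bounds with $|\Phi(x_i)|\le|e_i|+|\eta_i|$ yields
$$\lambda\|\Phi\|_H^2+\frac1n\sum_iI_i\Phi(x_i)^2\lesssim\lambda\|F_{\rm lo}\|_H^2+\frac1n\sum_i\big(b_i^2+Q_i(\eta_i)\big).\tag{D.12}$$

**Step 4: From the sample to the population.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $D\times D$ matrices have norms at most $M$ and expectations summing to $I$, then their sum is at least $I/2$ with probability at least $1-De^{-1/(8M)}$.

Apply this to the quadratic forms
$$f\longmapsto n^{-1}\big(I_if(x_i)^2+\lambda\|f\|_H^2\big)$$
on $H$, normalized by the sum of their expectations. We may take $M=\kappa/\rho+1/n$, which is $o(1/\log n)$ by (D.4). Since $\rho\le n$, the dimension $D\lesssim N^d$ is polynomial in $n$. Thus, with high probability, all $f\in H$ satisfy
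$$\|f\|^2\lesssim\lambda\|f\|_H^2+\frac1n\sum_iI_if(x_i)^2.$$
Take $f=\Phi$ and use (D.9), (D.11) and (D.12). ∎

### D.3 Proof of Theorem 4(1) and Theorem 5

**Consistency.** Fix $\epsilon>0$. Choose a spherical polynomial $f_0$ with $\|f_0-f_p\|\le\epsilon$ and $\|f_0\|_\infty\le\|f_p\|_\infty+1$. As $\lambda\to0$, we have $N_0\to\infty$, while $\|b\|_\infty$, $V$ and $\mathcal E_n$ tend to zero. Proposition D.1 gives $\|\hat f-f_p\|^2=O_P(\epsilon^2+o(1))$, with constants independent of $\epsilon$. This proves Theorem 4(1).

**Rates.** The choice of width gives $N_0\asymp n^{1/(2s+d)}$. Since $s>d/2$, it also gives $\rho\ge n^{1/2+c}$ for large $n$.

Suppose that $\alpha<1/2$. Then $m\ge n^{(1+\alpha)/\beta+c}$. The condition $\alpha\ge\sqrt2-1$ is equivalent to $(1+\alpha)/\beta\ge1+3/\alpha$. Hence (W) holds, and
$$\rho\,\mathcal E_n\lesssim\big(n^{6+2\alpha}m^{-2\alpha}\big)^{1/(2+2\alpha)}\log^Cm+\rho/n\longrightarrow0.$$
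For $\alpha=1/2$, both conclusions follow from $\log m\gtrsim\sqrt n$. In either case, $\mathcal E_n\lesssim1/\rho\lesssim V$.

Let $f_0$ be the projection of $f_p$ onto harmonic degrees at most $N_0$. The function $b$ is obtained from $f_0$ by the multipliers
$$\frac\lambda{\mu_\ell}\lesssim\Big(\frac{1+\ell}{N_0}\Big)^{d-\beta}\lesssim\Big(\frac{1+\ell}{N_0}\Big)^s,\qquad\ell\le N_0.$$
Consequently,
$$\|f_0-f_p\|^2+\|b\|^2\lesssim N_0^{-2s}\|f_p\|_{H^s}^2.$$
Both $f_0$ and $b$ are bounded in $H^s$, and hence in the supremum norm because $s>d/2$. Finally, $V\lesssim n^{-2s/(2s+d)}$, with an additional factor $\log n$ if $\alpha=1/2$. Proposition D.1 proves Theorem 5. ∎
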